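# Spurious Likelihood Gains in Squared Polynomial Models for Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional density written as the normalized square of a polynomial is unchanged when the polynomial is multiplied by a function of the covariates. We ask what these invisible factors do to the likelihood. The fitted degree is fixed and the data come from a positive polynomial, which is either generic in a total degree model or free of the covariates in a tensor product model. If the factors form a family of dimension $r$, the maximized log likelihood ratio is $r\log n+O_P(\log\log n)$. Imposing positivity lowers the constant to at most $\lfloor r/2\rfloor$, with equality for one covariate. When $r\ge1$, the posterior mode is not uniformly consistent, and it lies in a cell of vanishing posterior probability that exact Hamiltonian dynamics cannot leave. Over a fixed finite range of total degrees, AIC selects the largest, and on uniform noise with $d$ covariates BIC selects $d-1$ or $d$ when these are available. The posterior under Normal priors still contracts at the root-$n$ rate in the supremum norm and finds the true degree.

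**JEL Classification:** C11, C12, C14, C52

**Keywords:** conditional densities, orthogonal polynomials, loss of identification, likelihood ratio

## 1 Introduction

Squaring a polynomial and normalizing it is a convenient way to model how the distribution of an economic outcome varies with covariates. The device goes back to the seminonparametric models of Gallant and Tauchen (1989). Norets and Petterson (2024), henceforth NP, give a Bayesian version based on Legendre series. They fix one coefficient to remove the scale and sample by Hamiltonian Monte Carlo (HMC), with the posterior mode as a suggested starting point.

Scale is not all that the normalization removes. The polynomials $p(y,x)$ and $q(x)p(y,x)$ give the same conditional density, so an overfitted model contains a whole family of representations of the truth. Norets and Petterson (2026) note this and pass to a smaller, identified model by deleting the terms that depend only on $x$. We keep the original model and ask how much likelihood the common factor can produce, and whether the posterior is misled by it.

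One might expect the answer to be none, since the factor cancels. Under the assumptions of Section 2.2, each of its free coefficients is in fact worth $\log n$, whereas an identified coefficient is worth a bounded amount. This happens although all densities in the model are uniformly bounded, so that no single observation can be responsible. The gain is confined to regions too narrow to attract posterior mass.

There is a large literature on likelihood ratios under loss of identification. They remain bounded when the normalized scores form a Donsker class (Dacunha-Castelle and Gassiat 1999) and in the analytic setting of Watanabe (2009). They can diverge in normal mixtures, at rate $\log\log n$ (Hartigan 1985; Liu and Shao 2004), and in ARMA models with nearly cancelling roots (Hannan 1982). The closest results we know are those of Fukumizu (2003) and Hagiwara and Fukumizu (2008), who obtain the order $\log n$ for overfitted neural networks. Here we determine the leading constant, for any number of covariates and any amount of overfitting, with an error of order $\log\log n$.

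The idea that such a constant counts nearly disjoint regions comes from scan statistics (Erdős and Rényi 1970; Arias-Castro, Donoho, and Huo 2005). The main difficulty in our setting is to control every way in which the common factor can degenerate. The division of the parameter space into sign cells appears, for discrete unconditional models, in Friedman, Sturmfels, and Wiesmann (2025).

Section 2 states and proves the two theorems. Section 3 draws their consequences for computation and for the choice of degree, and Section 4 concludes. Auxiliary facts are in the Appendix.

## 2 Theoretical Results

### 2.1 Notation

Let $\mathcal Y=[-1,1]$, $\mathcal X=[-1,1]^d$ with $d\ge1$, and $\mathcal Z=\mathcal Y\times\mathcal X$. Let $V$ be a $J$-dimensional space of real polynomials in $(y,x)$, and let $H$ be the polynomials in $y$ of degree at most $m$. We write $\|\cdot\|$ for the supremum norm on the cube and $\|\cdot\|_2$ for the norm of $L^2(\mathcal Y)$. For $p\in V$, put $p_x=p(\cdot,x)\in H$ and
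$$f_p(y|x)=\frac{p(y,x)^2}{\|p_x\|_2^2}.$$

Given observations $Z_i=(Y_i,X_i)$, $i\le n$, with true conditional density $f_0$, define
$$L_n(p)=\prod_i\frac{f_p(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad \ell_n=\log L_n,$$
with $L_n(p)=0$ if some $p_{X_i}=0$. Our main objects are
$$\Lambda_n=\sup_{p\in V}\ell_n(p),\qquad \Lambda_n^+=\sup\{\ell_n(p):p(Z_i)>0\text{ for all }i\}.$$

Positive constants $c,C$ may change from line to line and do not depend on $n$ or the sample. The symbol $\asymp$ denotes two-sided bounds with such constants. "With high probability" means with probability tending to one.

### 2.2 Assumptions on DGP

The observations are i.i.d. The covariates have a density $g_0$ that is bounded above and away from zero. We assume that $f_0=f_{p_0}$ with $p_0\in V$ and $p_0>0$ on $\mathcal Z$, and that one of the following holds.

- **(T)** $V$ consists of the polynomials of total degree at most $m$. The polynomial $p_0$ has total degree $m_0=m-k$, and its coefficient on $y^{m_0}$ is nonzero. We let $G$ be the polynomials in $x$ of total degree at most $k$.
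- **(I)** $V$ consists of the polynomials of degree at most $m\ge1$ in $y$ and at most $k$ in each covariate, and $p_0$ depends only on $y$. We let $G$ be the polynomials in $x$ of degree at most $k$ in each covariate.

Case (T) is the model of NP's simulations, and its condition on $p_0$ excludes only a hyperplane. Case (I) is the tensor product model under independence. Set
$$r=\dim G-1=\begin{cases}\binom{k+d}{d}-1&\text{in (T)},\\ (k+1)^d-1&\text{in (I)},\end{cases}\qquad s=J-1-r.$$

In both cases there is a linear functional $\lambda$ on $H$ such that $\lambda(p_{0,x})=1$ for all $x$, and $q(x)=\lambda(p_x)$ belongs to $G$ for every $p\in V$. In (T), take a multiple of the coefficient on $y^{m_0}$. In (I), take a multiple of the inner product with $p_0$. Every $p\in V$ therefore splits uniquely as
$$p=qp_0+b,\qquad q\in G,\quad b\in W=\{b\in V:\lambda(b_x)\equiv0\},$$
and $\dim W=s$.

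Let $\theta(p,x)$ be the angle between the lines through $p_x$ and $p_{0,x}$. Applying $\lambda$ gives $\|b_x-tp_{0,x}\|_2\ge c|t|$ for all real $t$. Hence
$$\|p_x\|_2\asymp|q(x)|+\|b_x\|_2,\qquad \sin\theta(p,x)\asymp\frac{\|b_x\|_2}{\|p_x\|_2}.\tag{1}$$

For unit vectors $u,u'\in H$ whose lines form an angle $\theta$, we have $\|u-u'\|_2\|u+u'\|_2=2\sin\theta$. A product of nonzero polynomials is nonzero, so compactness gives
$$c\sin\theta\le\int|u^2-u'^2|\,dy\le2\,\big\||u|-|u'|\big\|_2.\tag{2}$$
Thus $\sin\theta(p,x)$ bounds the Hellinger distance at $x$ from below, up to a constant. In particular $f_p=f_0$ exactly when $b=0$, and $r$ is the number of unidentified parameters other than scale. We write
$$\Delta(p)=\sum_i\sin^2\theta(p,X_i).$$

### 2.3 Assumptions on the prior

The prior $\Pi$ is that of NP's simulations at a fixed degree. The coefficient $a_0(p)$ of the constant Legendre polynomial, which is proportional to $\int p$, equals $1/2$. The other Legendre coefficients are independent nondegenerate Normal variables whose laws do not depend on $n$.

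### 2.4 Results

**Theorem 1.** *Under the assumptions of Section 2.2 there is a constant $C$ such that, with high probability,*
$$|\Lambda_n-r\log n|\le C\log\log n\qquad\text{and}\qquad \Lambda_n^+\le\lfloor r/2\rfloor\log n+C\log\log n.$$
*If $d=1$, then also $\Lambda_n^+\ge\lfloor r/2\rfloor\log n-C\log\log n$ with high probability.*

**Theorem 2.** *Under the assumptions of Sections 2.2 and 2.3,*
$$\log\int L_n\,d\Pi=-\frac s2\log n+O_P(1).$$
*Moreover, for every $M_n\to\infty$,*
$$\Pi\Big(\min_{\mathcal Z}p\ge 1/M_n,\ \ \|f_p-f_0\|\le M_n/\sqrt n\ \Big|\ Z_1,\dots,Z_n\Big)\xrightarrow{P}1.$$

The intuition is as follows. The polynomial $qp_0+\epsilon y$ reproduces $f_0$ except in a slab of width about $\epsilon$ around the hypersurface $\{q=0\}$. Take $\epsilon$ of order $(\log n)/n$. There are then about $n^r$ slabs that share almost no observations, and each gives a likelihood ratio above $e^t$ with probability about $e^{-t}$. The best of them reaches $t\approx r\log n$.

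Positivity restricts $q$ to a polytope with $n$ facets, which has only $O(n^{\lfloor r/2\rfloor})$ vertices. The posterior ignores the slabs because making them thin requires $b$ to be much smaller than the usual $n^{-1/2}$.

We prove the upper bounds, the lower bounds and Theorem 2 in turn.

#### Upper bounds

Fix a large constant $A$. A positive vector $w$ is a *profile* of $p$ if some multiple of $p$ satisfies $w_i/A\le\|p_{X_i}\|_2\le Aw_i$ for all $i$. Polynomials with a common profile behave almost like a regular model. The first bound below concerns the integral introduced by Shtarkov (1987).

**Proposition 1.** *Condition on the covariates. Let $R\ge1$, and let $\mathcal C\subset V$ have a common profile and satisfy $\Delta\le R$. Then*
$$E\sup_{\mathcal C}L_n\le CR^{J/2}.$$
*If also $\Delta\ge R/2$ on $\mathcal C$, then $E\sup_{\mathcal C}\sqrt{L_n}\le CR^{J/2}e^{-cR}$.*

*Proof.* Rescale each member of $\mathcal C$ to match the profile. Write $p_i=p_{X_i}/w_i$, let $u_{0i}$ be the unit vector along $p_{0,X_i}$, and let $p_i^\perp$ be the component of $p_i$ orthogonal to $u_{0i}$. The seminorm
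$$N(p)=\max_i\|p_i\|_2+\Big(R^{-1}\sum_i\|p_i^\perp\|_2^2\Big)^{1/2}$$
is at most $2A$ on $\mathcal C$. Its kernel does not affect the likelihood, so we pass to the quotient. There we choose an Auerbach basis $(e_j)$, meaning that $N(e_j)=1$ and that every coordinate is bounded by $N$.

Let $\eta=\eta_0R^{-1/2}$, with $\eta_0$ a small constant. We can cover $\mathcal C$ by $CR^{J/2}$ coordinate cubes of half side $\eta$ centered in $\mathcal C$. It suffices to treat one cube. Let $\bar p$ be its center, and put $\bar u_i=\bar p_i/\|\bar p_i\|_2$ and $\theta_i=\theta(\bar p,X_i)$.

Consider $p=\bar p+\sum_j z_je_j$ with *complex* $z_j$, $|z_j|\le2\eta$. Write $p_i=\alpha_i(\bar u_i+\zeta_i)$ with $\zeta_i\perp\bar u_i$. Then $|\alpha_i|\ge1/(2A)$. The distance from $e_{j,i}$ to the line through $\bar u_i$ is at most $\|e_{j,i}^\perp\|_2+\sin\theta_i$. Therefore
$$\|\zeta_i\|_2\le\delta_i:=4A\eta\sum_j\big(\|e_{j,i}^\perp\|_2+\sin\theta_i\big)\le\tfrac12,\qquad\sum_i\delta_i^2\le C\eta^2R\le C.$$

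The function
$$u_i(z)=\frac{\bar u_i+\zeta_i}{\big(1+\int\zeta_i^2\,dy\big)^{1/2}}$$
is holomorphic in $z$ and equals $p_i/\|p_i\|_2$ for real $z$. It satisfies
$$\|u_i\|_2^2\le\frac{1+\delta_i^2}{1-\delta_i^2}\le1+3\delta_i^2,\qquad\|u_i-\bar u_i\|_2\le C\delta_i.$$
By (2),
$$\int|u_i|u_{0i}\,dy=\tfrac12\Big(\|u_i\|_2^2+1-\big\||u_i|-u_{0i}\big\|_2^2\Big)\le1+C\delta_i^2-c\sin^2\theta_i.$$

Put $\Psi_z(y_1,\dots,y_n)=\prod_iu_i(z)(y_i)$. For real $z$, $\Psi_z^2$ is the conditional density of the responses under $p$. By Cauchy's formula, the supremum of $|\Psi_z|$ over the real cube is at most $2^J$ times its average over the torus $|z_j|=2\eta$. With suprema taken over the cube, Jensen's inequality and Fubini's theorem give
$$E\sup L_n=\int\sup_z\Psi_z^2\le4^J\prod_i(1+3\delta_i^2)\le C,$$
$$E\sup\sqrt{L_n}=\int\sup_z|\Psi_z|\prod_iu_{0i}\le2^J\prod_i(1+C\delta_i^2-c\sin^2\theta_i)\le Ce^{-c\Delta(\bar p)}.\qquad\square$$

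By Lemma A.1, at the cost of an additive constant we may restrict $\Lambda_n$ and $\Lambda_n^+$ to
$$V_n=\{p\ne0:\min_i|q(X_i)|\ge n^{-B}\|p\|\},$$
where $B$ is a constant.

We will use a crude count of profiles twice. Let $E$ be a nonempty set of indices, and consider polynomials with $n^{-C}\le\|p_{X_i}\|_2\le n^C$ for $i\in E$. Compare each Legendre coefficient of $p_{X_i}$, $i\in E$, with the numbers $\pm2^j$, $|j|\le C\log n$. These comparisons determine the norms up to constant factors, and they define $O(|E|\log n)$ hyperplanes in $V$. The number of possible outcomes is therefore at most
$$(C|E|\log n)^J.\tag{3}$$

**Proposition 2.** *Let $R_0=C_0\log n$ with $C_0$ large. With high probability, $\ell_n(p)\le-c\Delta(p)$ for all $p\in V_n$ with $\Delta(p)>R_0$.*

*Proof.* Normalize $\|p\|=1$. By (1) and (3), $V_n$ is covered by $(Cn\log n)^J$ profiles. Apply the second part of Proposition 1 and Markov's inequality to each profile and each shell $R/2<\Delta\le R$, where $R=2R_0,4R_0,\dots$. The probability of failure is at most
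$$(Cn\log n)^J\sum_RCR^{J/2}e^{-cR/2},$$
which tends to zero for large $C_0$. $\square$

Near the truth, far fewer profiles are needed.

**Proposition 3.** *Almost surely, $\{p\in V_n:\Delta(p)\le R_0\}$ is covered by $n^r(\log n)^C$ profiles. For any fixed $C_1$, the subset on which $q(X_i)<0$ for at most $C_1\log n$ indices is covered by $n^{\lfloor r/2\rfloor}(\log n)^C$ profiles.*

*Proof.* Multiply $p$ by a positive number so that $\max_i|q(X_i)|=1$. Then $|q(X_i)|\ge cn^{-B}$ and $\|p\|\le n^B$.

*Step 1: the values of $q$.* If $r=0$, all $|q(X_i)|$ equal one. Let $r\ge1$. Almost surely, any $r+1$ of the functionals $q\mapsto q(X_i)$ are linearly independent. Their kernels cut $G$ into pointed cones. Each edge, that is, each extreme ray of one of these cones, lies on exactly $r$ of the hyperplanes.

Subdivide the cones barycentrically. Each simplicial cone obtained corresponds to a complete flag of faces, and each edge belongs to $2^rr!$ such flags. In a simplicial cone with generators $v_j$, normalized by $\max_i|v_j(X_i)|=1$, write $q=\sum_j\beta_jv_j$ with $\beta_j\ge0$. There is no cancellation of signs, so
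$$|q(X_i)|=\sum_j\beta_j|v_j(X_i)|,\qquad\beta_j\le1.$$
Round $\max(\beta_j,n^{-B})$ up to a power of two and substitute it in this sum. The result is a vector $\omega$ with $\omega_i\asymp|q(X_i)|$.

We thus need $O((\log n)^{r+1})$ vectors $\omega$ per edge, and there are $2\binom nr$ edges. If $q$ is negative at no more than $C_1\log n$ sample points, so are the edges of its cone. By Lemma A.2 there are $O(n^{\lfloor r/2\rfloor}(\log n)^r)$ such edges.

*Step 2: from $q$ to $p$.* Fix $\omega$. By (1),
$$\sum_i\min\big(1,\|b_{X_i}\|_2^2/\omega_i^2\big)\le CR_0.\tag{4}$$
Consider the linear functionals on $W$ given by the Legendre coefficients of $b_{X_i}/\omega_i$. Choose among them a basis of their span of maximal volume. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$.

Let $E_1$ be the set of at most $J$ indices $i$ used by this basis. Remove all functionals with these indices and repeat, obtaining disjoint sets $E_1,\dots,E_T$ with union $E$. This construction does not depend on $b$.

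Suppose that $\|b_{X_i}\|_2>\omega_i$ for some $i\notin E$. Then each $E_t$ contains an index $i'$ with $\|b_{X_{i'}}\|_2\ge c\omega_{i'}$. This contradicts (4) if $T$ is a large enough multiple of $R_0$.

Hence $\|p_{X_i}\|_2\asymp\omega_i$ outside a fixed set $E$ of size $O(\log n)$. By (3), the remaining norms add a factor of at most $(C\log n)^{2J}$. $\square$

Propositions 1 and 3 show that the supremum of $L_n$ over $\{p\in V_n:\Delta\le R_0\}$ has conditional expectation at most $n^r(\log n)^C$. Markov's inequality and Proposition 2 then give the upper bound on $\Lambda_n$.

For $\Lambda_n^+$, note that $p(Z_i)$ has the sign of $q(X_i)$ whenever $\|b_{X_i}\|_2\le c|q(X_i)|$. By (1), the inequalities $p(Z_i)>0>q(X_i)$ therefore force $\sin\theta(p,X_i)\ge c$. When $\Delta(p)\le R_0$, this can happen for only $O(\log n)$ indices. So the relevant polynomials lie in the second set of Proposition 3, which depends only on the covariates, and the same argument applies.

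#### Lower bounds

The lower bounds are trivial for $k=0$, so let $k\ge1$. For $\tau\in\mathbb R\cup\{\infty\}$, put
$$\rho(z,\tau)=\frac{f_{p_0+\tau y}(y|x)}{f_0(y|x)},$$
where $\tau=\infty$ corresponds to the polynomial $y$. Since $p_0>0$, the vectors $y$ and $p_{0,x}$ are linearly independent, uniformly in $x$. Consequently:

- $\sqrt\rho$ is bounded and uniformly Lipschitz in $\tau$;
- $|\rho-1|\le C\min(1,|\tau|)$;
- by (2), the Hellinger distance between the two densities at $x$ is at least $c\min(1,|\tau|)$.

We will take $\tau=\psi(q(x)/\epsilon)$, where $\psi(t)=1/t$, or $\psi(t)=\delta/(1+t^2)$ with $\delta>0$ fixed.

Choose a center $c_*$ with $0<|c_*|<1/4$. If $d=1$, let $U=\operatorname{span}(1,x)$ and $q_*=x-c_*$. If $d\ge2$, let $U=G$ and
$$q_*=x_1-c_*+\frac{x_1^k+x_2}{8k}\ \text{ in (T)},\qquad q_*=x_1-c_*+\frac{(x_1\cdots x_d)^k}{8k}\ \text{ in (I)}.$$
Let $U'$ be a complement of $\mathbb Rq_*$ in $U$ that contains the constants, and let $\nu=\dim U'$. Thus $\nu=1$ if $d=1$, and $\nu=r$ otherwise.

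With $\eta_n=(\log n)^{-3}$, define the disjoint strips
$$S_j=\{x:|q_*(x)-5j\eta_n|\le2\eta_n\},\qquad1\le j\le j_n=\lceil(\log n)^2\rceil.$$
Call $S_j$ *successful* if there is a pair $(q,\epsilon)$, from a deterministic finite list constructed below, such that
$$\sum_{i:X_i\in S_j}\log\rho\big(Z_i,\psi(q(X_i)/\epsilon)\big)\ge\nu\log n-C\log\log n$$
and every $\rho$ in the sum is at least $(\log n)^{-2}$. All listed pairs have $q=q_*-5j\eta_n+e$ with $e\in U'$ and $\|e\|\le\eta_n$, and $\epsilon\asymp(\log n)/n$.

**Proposition 4.** *With high probability some strip is successful.*

*Proof.* Fix $j$. Let $\sigma=(\log n)^{B'}/n$, with $B'$ a large constant. Take a maximal $\sigma$-separated set among the polynomials $q$ just described, and let $N$ be its size. Then $N\asymp(\eta_n/\sigma)^\nu$, so
$$t_n:=\log N=\nu\log n-O(\log\log n).$$

Let $\rho_q(z)$ equal $\rho(z,\psi(q(x)/\epsilon))$ for $x\in S_j$, and $1$ otherwise. Let $P_q$ have density $\rho_q$ with respect to the true law $P_0$, and put $\xi=\log\rho_q(Z)$.

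*Moments.* Let $\epsilon\le\eta_n$. We have $|\rho_q-1|\le C/(1+|q|/\epsilon)$, so Lemma A.3 gives $E_0(\rho_q-1)^2\le C\epsilon$. Since $\rho_q$ is bounded, this quantity bounds $E_q\xi$, $E_q\xi^2$ and $E_q|\xi|^3$ up to constants.

Conversely, $E_q(\xi|X)$ is a Kullback–Leibler divergence. It is at least $c$ on $\{|q|\le\epsilon\}$, a subset of $S_j$ of measure at least $c\epsilon$. Hence, for small $\epsilon$,
$$E_q\xi\asymp\epsilon,\qquad\operatorname{Var}_q\xi\asymp\epsilon,\qquad E_q|\xi|^3\le C\epsilon.$$
By continuity we can choose $\epsilon=\epsilon_q\asymp(\log n)/n$ with $nE_q\xi=t_n$. This defines the list.

*One alternative.* Let $\ell_q=\sum_i\log\rho_q(Z_i)$. Under $P_q$ it has mean $t_n$ and variance of order $\log n$, and its Berry–Esseen error is $O((\log n)^{-1/2})$. For a large constant $K$ we therefore have
$$P_q(t_n\le\ell_q\le t_n+K)\ge2(\log n)^{-1/2}.$$
Also,
$$P_q\big(\min_i\rho_q(Z_i)<(\log n)^{-2}\big)\le n(\log n)^{-2}P_0(\rho_q<1/2)\le C/\log n.$$
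Let $A_q$ be the event that $t_n\le\ell_q\le t_n+K$ and $\min_i\rho_q(Z_i)\ge(\log n)^{-2}$. Changing measure gives
$$\frac{c}{N\sqrt{\log n}}\le P_0(A_q)\le\frac1N.$$

*Two alternatives.* Let $q\ne q'$. Let $\bar\epsilon=C(\log n)/n$ bound all the $\epsilon_q$, and put $T=(\log n)^3$. We estimate $E_0|\rho_q-1||\rho_{q'}-1|$ in two regions.

By Cauchy–Schwarz and Lemma A.3, the region where $|q|$ or $|q'|$ exceeds $T\bar\epsilon$ contributes $O(\bar\epsilon/\sqrt T)=o(1/n)$.

On the remaining region, $e=(q'-q)/\|q'-q\|\in U'$ satisfies $|e|\le2T\bar\epsilon/\sigma$. By Lemma A.3 this region has measure $O(T\bar\epsilon\,(T\bar\epsilon/\sigma)^\gamma)$, which is $o(1/n)$ for large $B'$.

Thus $E_0\rho_q\rho_{q'}\le1+1/n$, and Markov's inequality gives
$$P_0(A_q\cap A_{q'})\le N^{-2}(1+1/n)^n\le3N^{-2}.$$
The number of events $A_q$ that occur has mean at least $c/\sqrt{\log n}$ and second moment at most $4$. So $S_j$ is successful with probability at least $c/\log n$.

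*Many strips.* The observations that fall in a set of probability $\pi$ form a point process within total variation distance $\pi$ of a Poisson process (Barbour and Hall 1984). Each strip has probability $O(\eta_n)$, and the strips are independent under the Poisson law. All of them fail with probability at most
$$(1-c/\log n+C\eta_n)^{j_n}+Cj_n\eta_n\to0.\qquad\square$$

We now assemble the polynomials. Apply Proposition 4 at $D$ fixed distinct centers. At center $l$, take the first successful strip and its first successful pair $(q_l,\epsilon_l)$. Put $\tau_l=\psi(q_l/\epsilon_l)$ and $\tau=\sum_l\tau_l$.

- For $\Lambda_n$, take $\psi(t)=1/t$, with $D=1$ if $d\ge2$ and $D=k$ if $d=1$. Set $p=(p_0+\tau y)\prod_lq_l$. Here $D\nu=r$.
- For $\Lambda_n^+$ with $d=1$, take $\psi(t)=\delta/(1+t^2)$ and $D=\lfloor k/2\rfloor$, with $D\delta<\min p_0$. Set $p=(p_0+\tau y)\prod_l(q_l^2+\epsilon_l^2)$, which is positive on $\mathcal Z$.

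In both cases $p\in V$, and $\ell_n(p)=\sum_i\log\rho(Z_i,\tau(X_i))$.

In the strip chosen at center $l$ we have $\tau-\tau_l=O((\log n)/n)$. Since $\sqrt\rho$ is Lipschitz and at least $1/\log n$ at the observations there, replacing $\tau_l$ by $\tau$ changes each term by $O((\log n)^2/n)$. With high probability every strip holds $O(n\eta_n)$ observations, so the total change is $o(1)$.

Outside the chosen strips, $|q_l|\ge\eta_n$ and hence $|\tau|\le C(\log n)^4/n$. Fix a choice of strips, and condition on all the covariates and on the responses in those strips. On the event that these strips are successful, $\tau$ is then determined, and the remaining sum has mean and variance $O((\log n)^8/n)$. By Chebyshev's inequality and a union bound over the $j_n^D$ choices, this sum exceeds $-1$ with high probability.

Hence $\ell_n(p)\ge D\nu\log n-C\log\log n$, and Theorem 1 is proved. $\square$

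**Remark.** The polynomial constructed for $\Lambda_n$ converges to $p_0$ times the product of the $q_*$ at the $D$ centers. The integral of this limit is a nonzero polynomial in the centers, so we can choose them to make it nonzero. After rescaling to $a_0=1/2$, the coefficients then stay bounded.

#### The posterior

*Proof of Theorem 2.* Parametrize $\{a_0=1/2\}$ by
$$p=\Big(\bar q-\frac{a_0(b)}{a_0(p_0)}\Big)p_0+b,\qquad b\in W,\quad\bar q\in G_1=\{q\in G:a_0(qp_0)=1/2\}.$$
In these coordinates the prior density is continuous, positive and at most $Ce^{-c\|\bar q\|^2}$.

*Lower bound on the marginal likelihood.* Let $\bar q$ lie in a small fixed neighborhood of the positive constant in $G_1$, and let $\|b\|\le n^{-1/2}$. This set has prior mass of order $n^{-s/2}$. On it $|\log(f_p/f_0)|\le C/\sqrt n$, so $E_0|\ell_n(p)|\le C$. Jensen's inequality gives $\log\int L_n\,d\Pi\ge-(s/2)\log n-O_P(1)$.

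*A test based on moments.* For $\|p\|=1$, consider the polynomial
$$\chi=p^2\|p_{0,x}\|_2^2-p_0^2\|p_x\|_2^2=\|p_x\|_2^2\|p_{0,x}\|_2^2\,(f_p-f_0).$$
Let $\Phi$ be a fixed finite vector of monomials whose span contains every such $\chi$. Write $P_p$ and $E_p$ for the law with density $f_pg_0$ and its expectation. Then $E_p\chi-E_0\chi\ge c\|\chi\|^2$, so $|E_p\Phi-E_0\Phi|\ge c\|\chi\|$. By (1) and (2),
$$\|\chi\|\ge c\int\|p_x\|_2\|b_x\|_2\,dx\ge c\|b\|.$$
The last step follows from compactness, because the integral is positive whenever $p$ and $b$ are nonzero.

Let $\Omega_n$ be the event that
$$\Big|n^{-1}\sum_i\Phi(Z_i)-E_0\Phi\Big|\le K/\sqrt n\qquad\text{and}\qquad\Lambda_n\le(r+1)\log n.$$
By Chebyshev's inequality and Theorem 1, its probability is close to one for large $K$ and $n$. For any $p\neq0$, Hoeffding's inequality gives
$$E_0[L_n(p)1_{\Omega_n}]\le P_p(\Omega_n)\le C_K\exp\big(-cn\|b\|^2/\|p\|^2\big).$$

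*Upper bound on the marginal likelihood.* The region $\|b\|>\|\bar q\|$ contributes $O(e^{-cn})$ to $E_0[1_{\Omega_n}\int L_n\,d\Pi]$. Elsewhere, substitute $b=h/\sqrt n$. After multiplication by $n^{s/2}$, the integrand is dominated by
$$C_K\exp\big(-c\|\bar q\|^2-c\|h\|^2/\|\bar q\|^2\big),$$
which is integrable over $G_1\times W$. This proves the first claim.

*Concentration.* Restrict the same integral to the complement of the event in the theorem. By dominated convergence and the lower bound above, it suffices to show that the integrand tends to zero for almost every $(\bar q,h)$.

If $\min\bar q>0$, then $p$ belongs to the event in the theorem for all large $n$. The set where $\min\bar q=0$ lies in the boundary of a convex set and is null. In the remaining case $\bar q$ takes both signs, because $\int\bar qp_0>0$.

Since the open cube is connected, it then contains a point $x_0$ every neighborhood of which contains both signs of $\bar q$. The $W$-component of $y$ has a nonzero section at every $x$, so $h_{x_0}\ne0$ for almost every $h$. In a small ball around $x_0$, the Lipschitz function $\bar q$ changes sign along an open family of parallel segments. Hence $|\bar q|\le n^{-1/2}$ on a subset of the ball of measure at least $cn^{-1/2}$, where $c$ now depends on $(\bar q,h)$.

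On this subset $\sin\theta(p,x)\ge c$, by (1). Therefore (2) gives
$$E_0[L_n(p)1_{\Omega_n}]\le n^{(r+1)/2}E_0\sqrt{L_n(p)}\le n^{(r+1)/2}(1-cn^{-1/2})^n\to0.\qquad\square$$

## 3 Algorithm

### 3.1 Hamiltonian Monte Carlo

The likelihood vanishes on the hyperplanes $\{p:p(Z_i)=0\}$, which divide the parameter space into *cells*. Hamilton's equations are defined only where the likelihood is positive, so a solution cannot leave its cell. The choice of starting point therefore matters.

**Corollary 1.** *Assume the conditions of Sections 2.2 and 2.3 with $k\ge1$. Let $\hat p$ maximize the log likelihood, or the log posterior density, to within a fixed constant. Then:*

*(a) with high probability $f_{\hat p}$ has essential infimum zero, so its uniform distance from $f_0$ is at least $\min f_0>0$;*

*(b) the posterior probability of the cell of $\hat p$ tends to zero in probability.*

*In particular, HMC at a fixed degree with exact integration, started at the global mode, never leaves a set of vanishing posterior probability.*

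*Proof.* By Theorem 1, the Remark and the boundedness of the prior density, $\ell_n(\hat p)\ge r\log n-C\log\log n$ with high probability. Since $\lfloor r/2\rfloor<r$, this exceeds $\Lambda_n^+$. As $\ell_n(-p)=\ell_n(p)$, the values $\hat p(Z_i)$ take both signs. By Theorem 2 the posterior concentrates on positive polynomials, which proves (b).

For (a), regard $\hat p$ as a polynomial in $y$ and divide it by the greatest common divisor of its coefficients. The quotient $\tilde p\in V$ has the same likelihood, so it also takes both signs at the sample points. The set $\{x:\tilde p_x=0\}$ is empty or has dimension at most $d-2$. Removing the corresponding cylinder from $\mathcal Z$ therefore leaves a connected set, on which $\tilde p$ must have a zero. Near that zero $f_{\tilde p}$ is continuous, and it agrees almost everywhere with $f_{\hat p}$. $\square$

Leapfrog steps and cross-dimensional moves can jump between cells, and the corollary does not say how often they do. Theorem 2 suggests starting from a positive polynomial, such as a constant, since the positive cell carries almost all of the posterior mass.

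### 3.2 Choice of degree

Consider case (T) with candidate degrees $0,\dots,\bar m$, where $\bar m>m_0$ is fixed. We index the earlier quantities by the degree $m$. A penalized likelihood criterion maximizes $\Lambda_n(m)-\kappa_n(J_m-1)$.

**Corollary 2.** *The following hold with high probability.*

*(a) If $\kappa_n=o(\log n)$, as for AIC and the Hannan–Quinn criterion, the selected degree is $\bar m$.*

*(b) BIC, with $\kappa_n=\frac12\log n$, selects $m_0$ if $m_0\ge1$. If $m_0=0$ and $\bar m\ge d$, it selects $d-1$ or $d$, and so it is inconsistent for $d\ge2$.*

*(c) Give each candidate degree a fixed positive prior probability, and use the prior of Section 2.3 within each degree. Then the posterior probability of $m_0$ exceeds any fixed number less than one.*

*Proof.* A polynomial of degree below $m_0$ has $q=0$, and hence $\Delta\ge cn$ by (1). Lemma A.1 and Proposition 2 show that all such polynomials have $\ell_n\le-cn$ with high probability. These degrees can therefore be ignored in all three parts.

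For $m\ge m_0$, Theorem 1 gives $\Lambda_n(m)/\log n\to r_m$ in probability. Since $r_m$ is strictly increasing, (a) follows.

For (b), note that $J_m-J_{m_0}=\sum_{j=m_0+1}^m\binom{j+d}{d}$. Suppose $m_0\ge1$. If $m\ge m_0+2$, each of the last two terms exceeds $r_m$. If $m=m_0+1$, the single term is at least $\binom{d+2}{2}>2d=2r_m$. In both cases $J_m-J_{m_0}>2r_m$, so BIC selects $m_0$.

If $m_0=0$, the increment of $r_m-J_m/2$ from $m-1$ to $m$ is
$$\binom{m+d}{d}\Big(\frac d{m+d}-\frac12\Big).$$
This is positive for $m<d$, zero for $m=d$ and negative for $m>d$.

Part (c) follows from Theorem 2, because $s_m-s_{m_0}\ge\binom{m+d}{d}-r_m\ge1$ for $m>m_0$. $\square$

Theorem 1 also applies to testing. In case (I), the likelihood ratio statistic for independence compares $k\ge1$ with $k=0$. Under the null it equals $2r\log n+O_P(\log\log n)$, so a test with any fixed critical value has asymptotic size one.

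## 4 Conclusions

For positive polynomial truths satisfying (T) or (I), each unidentified coefficient adds $\log n$ to the maximized log likelihood and is exempt from the usual $\frac12\log n$ charge in the marginal likelihood. Maximization and integration therefore give different answers in this model. The nonvanishing condition that NP impose holds automatically under the posterior, but it fails at the posterior mode as soon as the degree is too high.

Several questions remain open. We have not determined the constant for other covariate-dependent truths, or the constant for $\Lambda_n^+$ when $d\ge2$. The coefficient of $\log\log n$ is also unknown, and it is needed to settle the behavior of BIC when $d=1$ and $m_0=0$. All our results are asymptotic at a fixed degree, and we have not studied their accuracy in finite samples.

## Appendix

### Useful results

We use two published facts.

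- **Remez inequality** (Brudnyi and Ganzburg 1973). A nonzero polynomial $F$ on a cube satisfies $\operatorname{Leb}\{|F|\le t\|F\|\}\le Ct^\gamma$ for all $t>0$. The constants $C,\gamma>0$ depend only on the cube and on a bound for the degree.
- **Upper Bound Theorem** (McMullen 1970). For fixed $r$, a polytope of dimension at most $r$ with at most $n$ facets has $O(n^{\lfloor r/2\rfloor})$ vertices.

### Removing extremely small values

**Lemma A.1.** *There is a constant $B$ such that the following holds with high probability. For every $p$ with $L_n(p)>0$ there is $p'\in V_n$ with*
$$\ell_n(p')\ge\ell_n(p)-C\qquad\text{and}\qquad|\Delta(p')-\Delta(p)|\le C.$$
*If all the $p(Z_i)$ are positive, so are all the $p'(Z_i)$.*

*Proof.* The determinant of a basis of $V$ evaluated at $J$ points is a nonzero polynomial in those points. By the Remez inequality and a union bound, there is a constant $B_1$ such that, with high probability, it exceeds $n^{-B_1}$ in absolute value at every set of $J$ sample points.

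Normalize $\|p\|=1$. By Cramer's rule, fewer than $J$ indices then have $|p(Z_i)|<n^{-B_1-1}$. Call these indices exceptional.

Put $\kappa=n^{-B_1-2}$ and $p'=p+tp_0$ with $0\le t\le\kappa$. This preserves positivity. At each nonexceptional index, the log density and $\sin^2\theta$ change by $O(1/n)$. This proves the claim on $\Delta$.

Outside a set of $t$ of measure at most $\kappa/2$, we have
$$|q(X_i)+t|\ge\frac{\kappa}{8n}\ \text{ for all }i,\qquad\Big|\frac{p(Z_i)}{p_0(Z_i)}+t\Big|\ge\frac\kappa{8J}\ \text{ for exceptional }i.$$
Choose such a $t$. The first inequality gives $p'\in V_n$ with $B=B_1+4$.

The second gives $|p'(Z_i)|\ge c(|p(Z_i)|+\kappa)$ at exceptional indices, while $\|p'_{X_i}\|_2\le C(\|p_{X_i}\|_2+\kappa)$. Since $|p(Z_i)|\le C\|p_{X_i}\|_2$, it follows that $f_{p'}(Y_i|X_i)\ge cf_p(Y_i|X_i)$ at these indices. $\square$

### Counting edges

The next lemma is the sampling argument of Clarkson and Shor (1989), written for cones.

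**Lemma A.2.** *In the arrangement of Proposition 3, and for any integer $T\ge1$, the number of edges that are negative at no more than $T$ sample points is $O(T^rn^{\lfloor r/2\rfloor})$.*

*Proof.* Keep each index independently with probability $1/(T+1)$. Say that an edge survives if its $r$ defining indices are kept and none of its negative indices is kept. Each edge under consideration survives with probability at least $(T+1)^{-r}/3$.

If exactly $r$ indices are kept, at most two edges survive. If more are kept, the surviving edges are extreme rays of the pointed cone $\{q:q(X_i)\ge0\text{ for all kept }i\}$. By the Upper Bound Theorem there are $O(n^{\lfloor r/2\rfloor})$ of them. Taking expectations proves the claim. $\square$

### Geometry of the slabs

**Lemma A.3.** *For $q\in U$ in a small fixed neighborhood of $q_*$, we have $\operatorname{Leb}\{|q|\le t\}\le Ct$ for all $t>0$, and $\operatorname{Leb}\{|q|\le t\}\ge ct$ for $t\le1/4$. There is $\gamma>0$ such that, for $e\in U'$ with $\|e\|=1$ and $0<t\le t'$,*
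$$\operatorname{Leb}\{|q|\le t,\ |e|\le t'\}\le Ct\,(t')^\gamma.$$

*Proof.* Write $x=(x_1,x')$. For $q$ near $q_*$ we have $1/2\le\partial q/\partial x_1\le2$, with $q(1,x')\ge1/4$ and $q(-1,x')\le-1/4$. Integrating in $x_1$ gives the first two bounds. If $d=1$, then $e=\pm1$ and the last bound follows.

Let $d\ge2$. The polynomial $q_*$ is irreducible. In (T) this holds because it is linear in $x_2$ with a constant coefficient. In (I) it follows from Eisenstein's criterion in the variable $x_2$, at the prime $x_1-c_*$. Moreover, $q_*$ has degree exactly $k$ in $x_1$, and its only multiples in $G$ are scalar multiples. So it does not divide $e$.

Let $F(x')$ be the Sylvester resultant of $q$ and $e$ with respect to $x_1$, with both formal degrees equal to $k$. At $q=q_*$ it is a nonzero polynomial for every $e$. By compactness, $\|F\|\ge c$ for $q$ near $q_*$.

We can write $F=\alpha q+\beta e$ with uniformly bounded polynomials $\alpha$ and $\beta$. On the set in question we therefore have $|F(x')|\le Ct'$. By the Remez inequality, this confines $x'$ to a set of measure at most $C(t')^\gamma$. For each such $x'$, the admissible values of $x_1$ have measure at most $Ct$. $\square$
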